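# A short proof of the linear convergence of a spectral projected gradient method under a local error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Gan introduced a perturbed spectral projected gradient method for minimizing a convex function that has a Lipschitz gradient and at least one minimizer, and showed that it converges R-linearly under a local error bound. We give a short, self-contained proof of this theorem and of the global convergence of the method. Both follow in a few lines from one inequality for a single iteration. Under the same error bound the proof gives more: the iterates converge Q-linearly, even when their limit is not an isolated minimizer. It applies to every regularization parameter $r>0$, whereas the original argument needs $r$ to exceed the Lipschitz constant.

*Keywords:* Convex optimization, spectral gradient method, hyperplane projection, local error bound, linear convergence.

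*2020 MSC:* 65K05, 90C25, 90C30.

## 1. Introduction

The subject of this note is the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex, its gradient $\nabla f$ is Lipschitz continuous with constant $L$, and the set $S$ of minimizers is nonempty. The minimizers need not be isolated.

The spectral gradient method of Barzilai and Borwein [1] moves along $-\theta_k\nabla f(x_k)$, with the scalar $\theta_k$ fitted to the secant equation. For strictly convex quadratics, Raydan [9] proved its convergence and Dai and Liao [4] proved an R-linear rate. Zhang and Zhou [12] adapted it to monotone equations by combining it with the hyperplane projection of Solodov and Svaiter [10]. Linear rates for methods of this type were studied by Liu and Duan [7], among others.

Yu and Gan [11] applied a perturbed form of the Zhang–Zhou method to (1.1). They proved global convergence [11, Theorem 2.5] and, as their main result, R-linear convergence under a local error bound [11, Theorem 3.3]. Their rate analysis first shows that the line search eventually accepts the unit step. This requires $r\ge(L+\sigma)(1+\eta)$, in the notation of Section 2. The restriction is absent from the statement of their theorem, but their conclusion acknowledges it and asks how to weaken it.

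General analyses of projection methods avoid the unit step; see Ou and Li [8], Jin, Wang and Deng [5], and Kimiaei, Shabani and Breuß [6]. In [5, 6] the length of the direction lies between two multiples of the residual norm. This gives a lower bound on the line search parameter, which leads to a recursion for $\operatorname{dist}(x_k,S)$. The shortest route we know is that of [6, Section 6.3]. There a lower bound on the projection step makes the distances contract, and the step lengths are then summed to obtain R-linear convergence of the iterates. Q-linear convergence of the iterates is obtained there under a nonsingularity condition, which makes the solution unique.

Our proof rests on the inequality

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\kappa^2\|\nabla f(x_k)\|^2,\qquad u\in S, \tag{1.2}$$

with an explicit constant $\kappa>0$. It is simpler than the arguments above in three respects.

- We estimate the length of the trial step instead of the line search parameter. No upper bound on $\theta_k$ or on $\|d_k\|/\|\nabla f(x_k)\|$ is then needed, and neither is acceptance of the unit step.
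- The computation that proves (1.2) also shows that the method is well defined, and global convergence follows at once. There is no argument by contradiction and no need to show that the trial points are bounded.
- For the rate, we apply (1.2) with $u$ equal to the limit of the iterates. This removes the nearest solutions, the recursion for the distances and the summation of steps. It also improves the conclusion from R-linear to Q-linear.

The ingredients are classical. The projection inequality is that of [10], and the bound on $\theta_k$ comes from [12]. Estimating a backtracking step through the last rejected trial is standard (cf. [5, Lemma 4.3]), and estimates of the type (1.2) are used in [6]. Inequality (3.3) below is a known property of Fejér monotone sequences [2, Theorem 2.16]. Our last step is in the spirit of Bello-Cruz, Li and Nghia [3], who obtained Q-linear convergence of forward–backward iterates under metric subregularity. What we contribute is the shorter arrangement, and every step of it is proved below.

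Section 2 recalls the algorithm and proves (1.2) and global convergence. Section 3 proves the rate. Section 4 illustrates the hypotheses with two examples, and Section 5 concludes.

## 2. Algorithm and global convergence

Write $g_k=\nabla f(x_k)$. The method of [11] is as follows.

**Algorithm 2.1.**

Step 0: Fix $x_1\in\mathbb R^n$, $\beta,\sigma,\eta\in(0,1)$ and $r>0$. Put $\theta_1=1$ and $k=1$.

Step 1: Terminate if $g_k=0$.

Step 2: For an arbitrary vector $e_k$ with $\|e_k\|\le\eta\theta_k\|g_k\|$, put
$$d_k=-\theta_kg_k+e_k. \tag{2.1}$$

Step 3: Let $\alpha_k$ be the first $t$ in the list $1,\beta,\beta^2,\dots$ for which
$$-\langle\nabla f(x_k+td_k),d_k\rangle\ge\sigma t\|d_k\|^2, \tag{2.2}$$
and put $z_k=x_k+\alpha_kd_k$.

Step 4: Put
$$x_{k+1}=x_k-\zeta_k\nabla f(z_k),\qquad \zeta_k=\frac{\langle\nabla f(z_k),x_k-z_k\rangle}{\|\nabla f(z_k)\|^2}. \tag{2.3}$$

Step 5: Put
$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k+rs_k,\qquad \theta_{k+1}=\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}. \tag{2.4}$$
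Increase $k$ by one and return to Step 1.

*Remark 2.2.* In [11] the method also terminates if $\nabla f(z_k)=0$. The proof of Lemma 2.3 shows that this never happens, so we have omitted the test.

**Assumptions**

(A1) The function $f$ is convex and differentiable, and $S\neq\emptyset$. Thus $S$ is the zero set of $\nabla f$, and $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge0$ for all $x,y$.

(A2) For some $L>0$ and all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

We use the constants
$$M=L+r+1,\qquad \tau=\frac{1-\eta}{2M},\qquad \kappa=\frac{\sigma\beta^2\tau^2}{2}.$$

**Lemma 2.3.** *Under (A1) and (A2), Algorithm 2.1 is well defined, and (1.2) holds for every $u\in S$ at every iteration with $g_k\ne0$.*

*Proof.* Let $g_k\neq0$. We assume inductively that $\theta_k\ge1/M$, which is true for $k=1$. By (2.1), we have $(1-\eta)\theta_k\|g_k\|\le\|d_k\|\le2\theta_k\|g_k\|$. Hence
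$$\|d_k\|\ge\tau\|g_k\|,\qquad -\langle g_k,d_k\rangle\ge(1-\eta)\theta_k\|g_k\|^2\ge M\tau\|g_k\|\,\|d_k\|. \tag{2.5}$$

Every trial step of length $t\|d_k\|\le\tau\|g_k\|$ passes the test (2.2), because (A2) and (2.5) give
$$-\langle\nabla f(x_k+td_k),d_k\rangle\ge M\tau\|g_k\|\,\|d_k\|-Lt\|d_k\|^2\ge(M-L)t\|d_k\|^2\ge\sigma t\|d_k\|^2 .$$
The first trial has length at least $\tau\|g_k\|$, and each rejection multiplies the length by $\beta$. So the search stops, and the accepted length satisfies
$$\ell:=\|z_k-x_k\|\ge\beta\tau\|g_k\|>0. \tag{2.6}$$

Multiplying (2.2) by $t=\alpha_k$ gives $\langle\nabla f(z_k),x_k-z_k\rangle\ge\sigma\ell^2$. Thus $\nabla f(z_k)\ne0$ and $\zeta_k>0$. By (A2), (2.6) and $L\beta\tau<1$, we have $\|\nabla f(z_k)\|\le\|g_k\|+L\ell\le2\ell/(\beta\tau)$. Therefore
$$\|s_k\|=\frac{\langle\nabla f(z_k),x_k-z_k\rangle}{\|\nabla f(z_k)\|}\ge\frac{\sigma\beta\tau\ell}{2}\ge\kappa\|g_k\|. \tag{2.7}$$
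In particular $s_k\neq0$, so (A1) and (A2) give $0<r\|s_k\|^2\le\langle s_k,y_k\rangle\le M\|s_k\|^2$. Hence $\theta_{k+1}$ is defined and is at least $1/M$, which completes the induction.

Finally, let $u\in S$. Monotonicity gives $\langle\nabla f(z_k),z_k-u\rangle\ge0$, so
$$-\langle s_k,x_k-u\rangle=\zeta_k\langle\nabla f(z_k),x_k-u\rangle\ge\zeta_k\langle\nabla f(z_k),x_k-z_k\rangle=\|s_k\|^2 .$$
Expanding $\|(x_k-u)+s_k\|^2$ now yields $\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\|s_k\|^2$, and (1.2) follows from (2.7). $\square$

If the algorithm terminates, it does so at a point of $S$. From now on, as in [11], we consider an infinite sequence $\{x_k\}$.

**Theorem 2.4.** *Under (A1) and (A2), $\{x_k\}$ converges to a point of $S$.*

*Proof.* By (1.2), for each $u\in S$ the sequence $\|x_k-u\|$ is nonincreasing and hence convergent. Using (1.2) again, we get $g_k\to0$. The bounded sequence $\{x_k\}$ therefore has a cluster point $x^*$ with $\nabla f(x^*)=0$. Since $x^*\in S$, the sequence $\|x_k-x^*\|$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero. $\square$

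## 3. Convergence rate

Let $x^*\in S$ be the limit of $\{x_k\}$. We assume a local error bound at this point.

**Assumption**

(A3) There are $c_1,\delta>0$ such that
$$c_1\operatorname{dist}(x,S)\le\|\nabla f(x)\|\qquad\text{whenever }\|x-x^*\|\le\delta. \tag{3.1}$$

As printed in [11], the condition also restricts $x$ to $S$, where both sides vanish. This is a misprint: the proof in [11] applies the bound at the iterates, as we do, and Example 4.2 shows that the theorem is false without it.

**Theorem 3.1.** *Assume (A1)–(A3), with any $\beta,\sigma,\eta\in(0,1)$ and $r>0$. Then $q=(1-\kappa^2c_1^2/4)^{1/2}$ belongs to $(0,1)$, and for all sufficiently large $k$,*
$$\|x_{k+1}-x^*\|\le q\,\|x_k-x^*\|. \tag{3.2}$$
*Thus $\{x_k\}$ converges to $x^*$ Q-linearly, and in particular R-linearly.*

*Proof.* For $u\in S$, the distances $\|x_k-u\|$ decrease to $\|x^*-u\|$ by (1.2). Hence $\|x_k-x^*\|\le\|x_k-u\|+\|u-x^*\|\le2\|x_k-u\|$, and taking the infimum over $u$ gives
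$$\|x_k-x^*\|\le2\operatorname{dist}(x_k,S). \tag{3.3}$$
Once $\|x_k-x^*\|\le\delta$, (3.1) and (3.3) give $\|g_k\|\ge\frac{c_1}{2}\|x_k-x^*\|$. Then (1.2) with $u=x^*$ becomes
$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\kappa^2c_1^2}{4}\Big)\|x_k-x^*\|^2 .$$
The left side is positive because $g_{k+1}\neq0$. So $q\in(0,1)$, and (3.2) holds. $\square$

*Remark 3.2.* The proof in [11] also shows that the distances to $S$ converge Q-linearly. We do not need this fact, but it follows by taking the infimum over $u$ in (1.2) and using (3.1). For large $k$ one gets
$$\operatorname{dist}^2(x_{k+1},S)\le(1-\kappa^2c_1^2)\operatorname{dist}^2(x_k,S).$$

*Remark 3.3.* Values of $f$ were never used. Lemma 2.3 and Theorems 2.4 and 3.1 therefore hold, with the same proofs, when $\nabla f$ is replaced by a monotone $L$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ with nonempty zero set $S$.

## 4. Examples

The first example shows that the unit step may be rejected forever when $r$ is small. The second shows that the error bound cannot be dropped.

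**Example 4.1.** The first test problem of [11] is $f(x)=\langle a,x\rangle^2$ on $\mathbb R^2$, with $a=(1,-4)$. Here $S$ is a line, the best Lipschitz constant is $L=34$, and $\|\nabla f(x)\|=34\operatorname{dist}(x,S)$. Theorem 3.1 applies for every $r>0$. This includes the value $r=0.1$ used in that experiment, which violates $r\ge(L+\sigma)(1+\eta)$.

Now take $x_1\notin S$ and $e_k=0$. All gradients and steps are multiples of $a$, so (2.3) gives $x_{k+1}=z_k\notin S$, and the algorithm never terminates. For $k\ge2$ we have $\theta_k=1/(34+r)$, and therefore
$$\nabla f(x_k+d_k)=g_k+34d_k=-rd_k .$$
For $t=1$, the test (2.2) thus reads $r\ge\sigma$. If $r<\sigma$, the unit step is rejected at every iteration $k\ge2$, although the convergence is Q-linear.

**Example 4.2.** On $\mathbb R$, let $f(x)=\frac12\big(x^2-\log(1+x^2)\big)$. Then $f'(x)=x^3/(1+x^2)$ and $0\le f''\le9/8$. So (A1) and (A2) hold with $S=\{0\}$, while (3.1) fails.

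Take $x_1\ne0$. As before, $x_{k+1}=z_k\neq0$ for every $k$, and $x_k\to0$ by Theorem 2.4. Since $\langle s_k,y_k\rangle\ge r\|s_k\|^2$, we have $\theta_k\le1/r$ for $k\geq2$, and so
$$|x_{k+1}-x_k|\le|d_k|\le\frac2r\,|x_k|^3 .$$
Hence $|x_{k+1}|/|x_k|\to1$, which implies $|x_k|^{1/k}\to1$. The convergence is not R-linear.

## 5. Conclusion

For a convex function with a Lipschitz gradient and a minimizer, the one-step inequality (1.2) gives the global convergence of the Yu–Gan method. If a local error bound holds at the limit, the same inequality applied to that limit gives Q-linear convergence of the iterates for every $r>0$. We have chosen the constants to keep the proof short and do not claim that the factor $q$ is sharp.
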